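# A Concavity Approach to Identifying Latent Representations in Misspecified Conditional Generative Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Conditional generative models are widely used to learn interpretable representations, but their identifiability theory usually assumes that the model generated the data. We remove this assumption for the conditional variational autoencoder with a linear Gaussian prior and unrestricted encoder and decoder. Let $\lambda\in(0,1)$ be the reconstruction weight, and let $r$ count the squared partially linear canonical correlations that exceed $1-\lambda$. For every joint distribution whose canonical correlations are below one, and every latent dimension $d\ge r$, the population optimum is unique up to an orthogonal transformation. The objective, profiled over encoder and decoder, has no spurious local maximum, and an explicit matrix inequality certifies global optimality. The bound on $d$ is sharp. We also prove a uniqueness theorem for conditional normalizing flows. The results follow from the strict concavity of the profiled objective in the Gram matrix of the prior coefficients, which we derive from the Hodge–Riemann relations for simple polytopes and an induction on posterior replicas.

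## 1 INTRODUCTION

Supervised disentanglement uses an auxiliary view $X\in\mathbb R^p$ to organize a latent representation $Z\in\mathbb R^d$ of a target view $Y$. Buenfil and Lila (2026) pose this task as a partially linear invertible canonical correlation analysis (PLiCCA). To compute a solution, they train a conditional variational autoencoder (VAE) or a conditional normalizing flow (NF) with the prior

$$Z\mid X\sim\mathcal N(B^\top X,I_d).\tag{1}$$

They then rotate the result into ordered canonical coordinates and interpret each one.

In this use, (1) is a computational device. Nobody claims that brain images were generated from it. Interpreting the coordinates nevertheless presupposes that the objective selects a single representation. The standard identifiability theorems do not provide this. They compare parameters that induce the same distribution, whereas a nonconvex model can have several best approximations to a distribution outside it, as well as many local optima.

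We show that for the prior (1), neither problem arises once the latent dimension reaches a threshold set by the canonical correlations of the two views.

**Contributions.**

(i) We prove that the population conditional VAE has a unique and stable optimum and no spurious local maximum (Theorem 3.1). No generative model, smoothness or genericity is assumed of the data.

(ii) We characterize the optimum by a matrix inequality and relate it to partially linear canonical correlation analysis (Theorem 3.2). It separates independent factors whatever their distributions (Corollary 3.1).

(iii) We prove the underlying strict concavity theorem (Theorem 4.1) and a counterpart of (i) for conditional NFs (Theorem 4.2).

## 2 BACKGROUND AND RELATED WORK

Identifiability of correctly specified models is studied by Khemakhem et al. (2020), Kivva et al. (2022), and Xi and Bloem-Reddy (2023), among others. Buchholz and Schölkopf (2024) obtain approximate recovery under small misspecification. Nelson et al. (2026) distinguish agreement between training runs from recovery of a ground truth. Theorem 3.1 concerns the first notion and Corollary 3.1 the second.

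Global solutions and collapse thresholds are known for linear VAEs (Lucas et al., 2019) and linear conditional VAEs (Dang et al., 2024). Our objective is a variational information bottleneck of the kind considered by Fischer (2020). Our threshold is the one that Chechik et al. (2005) found for the bottleneck of jointly Gaussian data. Passing from a concave semidefinite program to the landscape of its factorization is an idea of Burer and Monteiro (2003) and Journée et al. (2010).

The mutual information of a Gaussian channel is concave in the signal-to-noise matrix (Payaró and Palomar, 2009; Lamarca, 2009). We need the corresponding property of the Augustin information (Csiszár, 1995). Its optimizer is studied by Nakiboğlu (2019), and Milanian et al. (2026) compute the first derivative of the related Sibson information. For spin glasses, Auffinger and Chen (2016) prove concavity of the Parisi formula in the squared inverse temperature. The closest result we know to the non-strict part of Theorem 4.1 is due to Chen et al. (2026), who prove concavity of Gaussian free-energy functionals over covariances invariant under a permutation group. Here a prescribed marginal replaces invariance, and we also determine the equality case, on which uniqueness rests.

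## 3 CONDITIONAL VAEs

### 3.1 Population problem

Let $X$ be centered with invertible covariance $\Sigma_X$, and let $Y$ be any random vector, with law $P$. Write

$$M=m(Y)=\mathbb E[X\mid Y],\qquad \Sigma_{X|Y}=\mathbb E\,\mathrm{Cov}(X\mid Y)=\Sigma_X-\Sigma_M.$$

The *partially linear canonical correlations* $\gamma_1\ge\gamma_2\ge\cdots$ are the square roots of the eigenvalues of $\Sigma_X^{-1}\Sigma_M$ (Michaeli et al., 2016), with $\gamma_i=0$ for $i>p$. Our only assumption is $\gamma_1<1$: no nonzero linear combination of $X$ is a function of $Y$.

An encoder is any conditional density $q(z\mid y)$ on $\mathbb R^d$. It generates $Z$ independently of $X$ given $Y$. A decoder is any conditional density $f(y\mid z)$, taken with respect to $P$ so that $Y$ may lie on a manifold. For $0<\lambda<1$, the objective is

$$\mathcal L(q,f,B)=\lambda\,\mathbb E\log f(Y\mid Z)-\mathbb E\,\mathrm{KL}\big(q(\cdot\mid Y)\,\|\,\mathcal N(B^\top X,I_d)\big),\tag{2}$$

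over encoders for which the last term is finite. This is the weighted evidence lower bound of Buenfil and Lila (2026), with the Gaussian restrictions on $q$ and $f$ removed.

For fixed $B$, the objective is jointly concave in $(q,f)$, by joint convexity of relative entropy. All of the nonconvexity therefore lies in the profile

$$F(B)=\sup_{q,f}\mathcal L(q,f,B).$$

The objective is unchanged by $(B,Z)\mapsto(BO,O^\top Z)$ for orthogonal $O$.

### 3.2 Identifiability and global optimality

**Theorem 3.1** *Suppose $\gamma_1<1$ and $0<\lambda<1$, and let $r=\#\{i:\gamma_i^2>1-\lambda\}$. There is a matrix $K^*\succeq0$ of rank at most $r$, equal to zero exactly when $r=0$, such that the following hold for every $d\ge r$.*

*(i) The objective (2) has a maximizer. It is unique up to null sets and an orthogonal transformation of the latent space, and it satisfies $BB^\top=K^*$.*

*(ii) For every maximizing sequence $(q_n,f_n,B_n)$ there are orthogonal $O_n$ such that $B_nO_n\to B$ and the law of $(X,Y,O_n^\top Z_n)$ converges in total variation to the optimal law.*

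*(iii) The profile $F$ is continuously differentiable. At every critical point $B$ that is not a global maximizer, there are $\Delta$ and $c>0$ with $F(B+\varepsilon\Delta)\ge F(B)+c\varepsilon^2$ for all small $\varepsilon$.*

The dimension $p$ may be much larger than $d$. Only the number of strong correlations matters.

**Remark 1** The bound on $d$ is sharp. Let $X$ be standard Gaussian in dimension $r\ge2$, and let $Y$ be $X$ plus isotropic Gaussian noise, small enough that all $\gamma_i^2>1-\lambda$. For $d=r-1$, the proof below shows that $F$ attains its maximum and that $B=0$ is not optimal. An optimal $BB^\top$ is then nonzero and singular. Its orthogonal conjugates give a continuum of inequivalent optima.

### 3.3 Connection to canonical correlation analysis

Let $\rho_i(Z)$ be the linear canonical correlations between $X$ and $Z$, and let $\gamma_i(Z)$ be the partially linear ones.

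**Theorem 3.2** *Let $\lambda$ and $K^*$ be as in Theorem 3.1, and let $d$ be arbitrary. For each $B$ the optimal encoder is unique, and its mean is $g(y)=\nabla\phi(B^\top m(y))$ for a smooth strictly convex $\phi$. With $Z$ drawn from this encoder, $BB^\top=K^*$ if and only if*

$$\lambda\Sigma_{X|Z}\preceq\Sigma_{X|Y}\qquad\text{and}\qquad(\lambda\Sigma_{X|Z}-\Sigma_{X|Y})B=0.\tag{3}$$

*Every local maximizer of $F$ of rank less than $d$ satisfies (3). Whenever (3) holds,*

$$\rho_i(Z)^2\le\frac{(\gamma_i^2-1+\lambda)_+}{\lambda}\le\gamma_i(Z)^2\qquad\text{for all }i.\tag{4}$$

**Remark 2** The PLiCCA algorithm discards inactive coordinates and then performs linear canonical correlation analysis of $g(Y)$ and $X$. For $d\ge r$, its population output under (2) is therefore unique up to signs whenever the resulting correlations are distinct. For any $d$, an inactive direction at a local maximum certifies that the solution is globally optimal among all latent dimensions.

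### 3.4 Supervised disentanglement

Choose canonical variables $V_i=\theta_i^\top X$, $i\le p$. Thus $\Sigma_V=I_p$, and the variables $M_i=\mathbb E[V_i\mid Y]$ are uncorrelated with variances $\gamma_i^2$.

**Corollary 3.1** *In the setting of Theorem 3.1, suppose that $M_1,\dots,M_p$ are independent. Up to an orthogonal transformation, the optimum has $B^\top X=(b_1V_1,\dots,b_rV_r,0,\dots,0)$ with all $b_i>0$. For $i\le r$, the coordinate $g_i(Y)$ is a strictly increasing function of $M_i$ alone.*

For example, let $(C_i,V_i)$ be independent pairs, let $Y$ be any injective measurable function of $(C_1,\dots,C_p)$, and let $X$ be an invertible linear mixture of the standardized $V_i$. Then each active coordinate depends on a single factor $C_i$. The law of $C_i$ given $V_i$ is arbitrary.

Uniqueness also extends to nonlinear prior means. Let $\bar\gamma_i$ be the supremum of $\gamma_i$ when $X$ is replaced by a finite list of centered, linearly independent, square-integrable functions of $X$.

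**Corollary 3.2** *Replace $B^\top X$ in (2) by an arbitrary square-integrable $b(X)$. If $\bar\gamma_1<1$ and $\bar\gamma_{d+1}^2\le1-\lambda$, any two maximizers differ by an isometry of the latent space.*

## 4 METHODOLOGY

### 4.1 Strict concavity

Write $\varphi$ for the standard Gaussian law or density in any dimension. Let $\mu$ be a probability measure on a Euclidean space, and let $a\in L^2(\mu;\mathbb R^d)$. For $\nu$ with $\mathrm{KL}(\nu\|\varphi)<\infty$, define

$$T(a,\nu)=\sup\big\{\mathbb E\langle a(Y),Z\rangle-I(Y;Z):\ Y\sim\mu,\ Z\sim\nu\big\},$$

where $I$ is mutual information. Set

$$G_s(\mu,a)=\begin{cases}\sup_\nu\big[T(a,\nu)-s^{-1}\mathrm{KL}(\nu\|\varphi)\big],&0<s<1,\\[2pt]\inf_\nu\big[T(a,\nu)-s^{-1}\mathrm{KL}(\nu\|\varphi)\big],&s<0.\end{cases}$$

The optimal decoder in (2) is the posterior of $Y$ given $Z$, for which $\mathbb E\log f=I(Y;Z)$. Expanding the Gaussian prior and writing $\tau=1-\lambda$ gives

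$$F(B)=\tau\,G_\tau\big(P,B^\top m/\tau\big)-\tfrac12\operatorname{tr}(B^\top\Sigma_XB).\tag{5}$$

The *kernel* of $a$ is $k_a(y,y')=\langle a(y),a(y')\rangle$. Given $a_0$ and $a_1$, the concatenation $a_t=(\sqrt{1-t}\,a_0,\sqrt t\,a_1)$ has kernel $(1-t)k_{a_0}+tk_{a_1}$.

**Theorem 4.1** *For $s<1$, $s\ne0$, the value $G_s(\mu,a)$ depends on $a$ only through its kernel, and $t\mapsto G_s(\mu,a_t)$ is concave on $[0,1]$. It is strictly concave if $0<s<1$ and $a_0,a_1$ are centered with kernels that are not almost everywhere equal.*

For finitely supported $\mu$, the second derivative in $t$ is a value of a quadratic form in the derivatives of a distribution function. That function is a limit of polytope volumes, so the Hodge–Riemann relations determine the sign. Strictness is lost in the limit and needs a separate argument. We show that conditioning on one posterior sample turns an equality case at $s$ into equality cases at $s-1$, and we iterate. This is why negative $s$ is included.

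### 4.2 Conditional NFs

In the two-stage method of Buenfil and Lila (2026), the target has already been reduced to a standard Gaussian vector, which we again call $Y\in\mathbb R^d$. Its dependence on $X$ is otherwise unspecified. The flow maximizes

$$\ell(g,B)=\mathbb E\big[\log\varphi(g(Y)-B^\top X)+\log|\det J_g(Y)|\big]$$

over $B$ and over the $C^1$ diffeomorphisms $g$ of $\mathbb R^d$ for which both terms are integrable. A positive weight on the Jacobian term only rescales $(g,B)$.

**Theorem 4.2** *For $d\ge2$, the profile $\sup_g\ell(g,B)$ is the restriction of a concave function of $BB^\top$. Suppose also that $\gamma_1<1$, that $p\le d$, and that $M$ has a density on $\mathbb R^p$. Then every local maximizer of the profile is global. There are $K^*\succ0$ and a convex $\phi^*$ such that every maximizing sequence satisfies*

$$B_nB_n^\top\to K^*,\qquad B_n\,g_n(Y)\to\nabla\phi^*(M)\quad\text{in probability}.$$

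## 5 DISCUSSION

The representation learned with the prior (1) is a well-defined functional of the data distribution, whether or not the model is correct. Canonical correlations give a sufficient latent dimension and the exact threshold for total collapse.

Our results concern population objectives with unrestricted encoders and decoders. They do not cover Gaussian encoders with squared-error decoders, learned prior variances, the group lasso penalty, or the landscape in the weights of a fixed network. A quantitative form of Theorem 4.1 would be the natural route to finite-sample rates.

# Supplementary Materials

## A Supporting results on distribution functions

The *index* of a quadratic form is the largest dimension of a subspace on which it is negative definite. An upper bound on the index passes to limits and to pullbacks by linear maps. For $V\in C^4(\mathbb R^n)$, let

$$\mathcal H_{V,x}(D,D')=(DD'V)(x),$$

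where $D,D'$ range over real constant-coefficient differential operators of order at most two.

We use two published results.

**Hodge–Riemann relations** (McMullen, 1993; Timorin, 1999). Let $\{v\in\mathbb R^L:\langle u_j,v\rangle\le b_j,\ j\le J\}$ be a simple polytope of dimension $L\ge4$ with $J$ facets. Let $\mathrm{Vol}$ be the homogeneous polynomial of degree $L$ that gives its volume for right-hand sides near $b$, and let $\omega=\sum_jb_j\partial_j$ with $b$ fixed. On homogeneous operators of order two, the form $\alpha\mapsto\omega^{L-4}\alpha^2\mathrm{Vol}$ has index $J-L-1$.

This is the degree-two case of their theorem. Modulo the annihilator of $\mathrm{Vol}$, the Lefschetz decomposition has three orthogonal summands with signs $+,-,+$, and the middle one has dimension $J-L-1$.

**Brascamp–Lieb inequality** (Brascamp and Lieb, 1976). Under a density $e^{-u}$ with $\nabla^2u\succ0$, one has $\mathrm{Var}(\psi)\le\mathbb E[\nabla\psi^\top(\nabla^2u)^{-1}\nabla\psi]$.

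Let $\mathcal U_n$ be the class of limits in law of vectors $c+A\xi\in\mathbb R^n$, where $\xi$ is a vector, of any length, of independent standard exponential variables. These classes are closed under affine maps and independent sums. They contain all Gaussian vectors, by the central limit theorem. They also contain the logarithm of a $\mathrm{Gamma}(\sigma)$ variable, which is the limit in law of $\log k-\sum_{j=0}^{k-1}\xi_j/(\sigma+j)$.

**Lemma A.1** *Let $U\in\mathcal U_n$, and let $\zeta$ be an independent Gaussian vector with nonsingular covariance. For $V(x)=\mathbb P(U+\zeta\le x)$, the form $\mathcal H_{V,x}$ has index at most $n$ at every $x$.*

**Proof of Lemma A.1**
We approximate by projections of simplices, as Curry and Schoenberg (1966) do in one dimension.

First let $U=c+A\xi$ with $\xi\in\mathbb R^k$. Let $\eta\in\mathbb R^n$ have independent $\mathrm{Gamma}(6)$ coordinates, and set $V^\delta(x)=\mathbb P(U+\delta\eta\le x)$ for $\delta>0$. Writing each $\eta_i$ as a sum of six exponentials gives $U+\delta\eta=c+A'\xi'$, with $\xi'$ of length $k'=k+6n$. For large $L$ define

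$$\Delta_L=\Big\{v\in\mathbb R_+^L:\sum_jv_j\le L\Big\},\qquad P_x=\{v\in\Delta_L:c+A'v_{1:k'}\le x\},\qquad V_L(x)=\frac{\operatorname{vol}P_x}{\operatorname{vol}\Delta_L}.$$

Under the uniform law on $\Delta_L$, the first $k$ coordinates and the $n$ block sums $w_i$ have joint density

$$\frac{L!}{(L-k')!\,L^{k'}}\prod_{i=1}^n\frac{(w_i)_+^5}{5!}\,\Big(1-\frac{\sum_{j\le k}v_j+\sum_iw_i}{L}\Big)_+^{L-k'}$$

on $\mathbb R_+^k\times\mathbb R^n$. By dominated convergence, this density and its $w$-derivatives of order at most four converge in $L^1$ to those of the density of $(\xi,\eta)$. Translating $x$ amounts to translating $w$. Hence $V_L\to V^\delta$ uniformly, together with all derivatives of order at most four.

The simplex constraints active at any point have independent normals. A dependence among the constraints active at a point of $P_x$ must therefore involve a row of $A'$, and it forces a nontrivial affine relation on $x$. So, for $x$ outside finitely many hyperplanes, one of two cases holds:

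- $P_x$ is empty, and $V_L$ vanishes near $x$.
- $P_x$ is simple of dimension $L$, with at most $L+1+n$ facets, and every constraint that does not define a facet is slack throughout $P_x$.

In the second case, $\partial_{x_i}$ acts on $\mathrm{Vol}$ as a facet derivative or as zero. Split $D=D_0+D_1+D_2$ into homogeneous parts and put $\alpha=\sum_iL^iD_i\omega^{2-i}$. A homogeneous polynomial $R$ of degree $j$ satisfies $\omega^jR=j!\,R(b)$, so

$$\frac{\omega^{L-4}\alpha^2\mathrm{Vol}}{L!\operatorname{vol}\Delta_L}=\sum_{i,j=0}^2\frac{L^{i+j}(L-i-j)!}{L!}\,(D_iD_jV_L)(x).$$

As a form in $D$, the right side thus has index at most $n$ for generic $x$, and by continuity for all $x$. Its coefficients tend to one as $L\to\infty$. This proves the bound for $V^\delta$.

The distribution function of $\delta\eta$ has bounded continuous derivatives through order four. The bound for $V^\delta$ therefore passes to limits in law of $U$, so it holds on all of $\mathcal U_n$. Apply it to $U+\zeta$ and let $\delta\to0$. The derivatives converge because $V$ has bounded derivatives of every order. □

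**Lemma A.2** *Let $s<1$, $s\neq0$, and let $\zeta\sim\mathcal N(0,K)$ in $\mathbb R^n$ with $K\succ0$. Define*

$$\Phi(h,K)=\mathbb E\Big(\sum_ie^{h_i+\zeta_i}\Big)^s,\qquad\Psi(h,K)=s^{-1}\log\Phi(h,K),$$

*and take derivatives in $h$.*

*(a) $\nabla^2\Psi$ is positive semidefinite with kernel $\mathbb R\mathbf 1$.*

*(b) If $D$ has order at most two and no constant term, and $\nabla D\Phi(h)=0$, then $s\,D^2\Phi(h)\le0$.*

**Proof of Lemma A.2**
Write $S=\sum_ie^{h_i+\zeta_i}$, $\pi_i=e^{h_i+\zeta_i}/S$ and $C=\operatorname{diag}\pi-\pi\pi^\top$. The matrix $C$ is positive semidefinite with kernel $\mathbb R\mathbf 1$.

(a) Under the law of $\zeta$ tilted by $S^s$, we have $\nabla^2\Psi=\mathbb EC+s\,\mathrm{Cov}(\pi)$. This settles the case $s>0$. For $s=-\sigma<0$, the tilted law has a potential with Hessian $K^{-1}+\sigma C$. For $v\notin\mathbb R\mathbf 1$, the Brascamp–Lieb inequality gives

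$$\sigma\,\mathrm{Var}(v^\top\pi)\le\mathbb E\,v^\top C(C+K^{-1}/\sigma)^{-1}Cv<\mathbb E\,v^\top Cv.$$

(b) Since $\mathbf 1^\top\nabla\Phi=s\Phi$, the hypothesis also gives $D\Phi(h)=0$. Thus $D$ is $\mathcal H_{\Phi,h}$-orthogonal to every operator of order at most one.

Let $R>0$ be independent of $\zeta$ and of the exponentials $\xi_1,\dots,\xi_n$, with $\log R\in\mathcal U_1$. The vector $U_i=\log R-\log\xi_i$ belongs to $\mathcal U_n$, so Lemma A.1 applies to

$$V(x)=\mathbb P(U+\zeta\le x)=\mathbb E\exp\Big(-R\sum_ie^{\zeta_i-x_i}\Big).\tag{6}$$

*Case $0<s<1$.* Take $R=e^{\xi_0/s}$, which has density $s\rho^{-1-s}$ on $(1,\infty)$. As $\kappa\to\infty$,

$$e^{s\kappa}\big(1-V(\kappa\mathbf 1-h)\big)=\mathbb E\int_{e^{-\kappa}}^\infty(1-e^{-\rho S})\,s\rho^{-1-s}\,d\rho\ \uparrow\ \Gamma(1-s)\,\Phi(h).$$

All derivatives converge too, as one sees by moving them onto the Gaussian density and using dominated convergence. Hence $-\mathcal H_{\Phi,h}$ has index at most $n$ on the operators without constant term. By (a) and $\mathbf 1^\top\nabla\Psi=1$,

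$$\nabla^2\Phi=\Phi\,(s\nabla^2\Psi+s^2\nabla\Psi\nabla\Psi^\top)\succ0.$$

The operators $\partial_1,\dots,\partial_n$ therefore exhaust this index. Since $D$ is orthogonal to them, $D^2\Phi(h)\le0$.

*Case $s<0$.* The claim is trivial for $n=1$. Otherwise, factor out $e^{s(h_n+\zeta_n)}$ and absorb $e^{s\zeta_n}$ into the Gaussian law. This gives

$$\Phi(h)=c\,e^{sh_n}\,\mathbb E\Big(1+\sum_{i<n}e^{h_i-h_n+\zeta_i'}\Big)^s=c\,e^{sh_n}\,V(h_n-h_1,\dots,h_n-h_{n-1}).$$

Here $c>0$, $\zeta'$ is a nonsingular Gaussian vector, and $V$ is (6) in dimension $n-1$ with $\zeta'$ in place of $\zeta$ and $R\sim\mathrm{Gamma}(-s)$. So $\mathcal H_{\Phi,h}$ is a positive multiple of a pullback of $\mathcal H_V$, and its index is at most $n-1$.

For $0\neq v\perp\mathbf 1$, the operator $D_v=\partial_v-\partial_v\log\Phi(h)$ satisfies $\mathcal H_{\Phi,h}(D_v,D_v)=s\Phi\,v^\top\nabla^2\Psi\,v<0$. These operators exhaust the index, and so $D^2\Phi(h)\ge0$. □

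## B Supporting results and proof of Theorem 4.1

Write $\|a\|$ for the norm in $L^2(\mu)$, and let $N\sim\varphi$. The transport inequality of Talagrand (1996) gives

$$(\mathbb E|Z|^2)^{1/2}\le\sqrt d+\sqrt{2\,\mathrm{KL}(\nu\|\varphi)}\qquad\text{for }Z\sim\nu.\tag{7}$$

Also $T(0,\nu)=0$ and $|T(a,\nu)-T(a',\nu)|\le\|a-a'\|(\mathbb E|Z|^2)^{1/2}$. For $a$ in a bounded set, only $\nu$ of bounded relative entropy can therefore be nearly optimal. It follows that $G_s(\mu,\cdot)$ is finite and locally Lipschitz on $L^2$.

### B.1 Gibbs laws

For $h\in L^1(\mu)$, define

$$S(z)=\int e^{\langle a(y),z\rangle+h(y)}\mu(dy),\qquad\Psi(a,h)=s^{-1}\log\mathbb E\,S(N)^s.$$

Call $h$ *admissible* if $S$ is finite everywhere and $\Psi$ is finite. Then $\log S$ is smooth, convex and bounded below by an affine function. The *Gibbs law* $J_h$ draws $Z$ from $\nu_h$ and then $Y$ from $\pi_Z$, where

$$\nu_h=e^{-s\Psi}S^s\varphi,\qquad\pi_z(dy)=S(z)^{-1}e^{\langle a(y),z\rangle+h(y)}\mu(dy).$$

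Let $\mu_h$ be its $Y$-marginal. Call an admissible $h$ *balanced* if $\mu_h=\mu$.

Let $Q$ be a coupling of $\mu$ and $\nu$, with conditional laws $Q_z$. Suppose $\mathrm{KL}(Q\|\mu\otimes\varphi)<\infty$ and $\log S\in L^1(\nu)$. Expanding the logarithms gives

$$\mathbb E\langle a,Z\rangle-I(Y;Z)-\tfrac1s\mathrm{KL}(\nu\|\varphi)=\Psi(a,h)-\int h\,d\mu-\mathbb E\,\mathrm{KL}(Q_Z\|\pi_Z)-\tfrac1s\mathrm{KL}(\nu\|\nu_h).\tag{8}$$

We call the left side the *value* of $Q$.

**Lemma B.1** *Let $s<1$, $s\ne0$. If $h$ is admissible and $|d\mu/d\mu_h-1|\le\delta\le1/2$, then*

$$0\le\Psi(a,h)-\int h\,d\mu-G_s(\mu,a)\le C_s(1+\|a\|^2)\,\delta^2.$$

*In particular, $G_s=\Psi-\int h\,d\mu$ for balanced $h$. In that case $I(Y;Z)<\infty$ under $J_h$.*

**Proof of Lemma B.1**
Put $w=d\mu/d\mu_h$ and $Q=wJ_h$. The marginals of $Q$ are $\mu$ and $\nu=\bar w\nu_h$, where $\bar w(z)=\int w\,d\pi_z$.

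Given $Y=y$, the density of $Z$ is proportional to $e^{\langle a(y),z\rangle}S^{s-1}\varphi$. By Brascamp–Lieb, every member of this exponential family has covariance at most $I_d$. Its mean is therefore a 1-Lipschitz function of $a(y)$, and $\mathbb E|Z|^2<\infty$. Now

$$0\le\mathrm{KL}(Q\|\mu\otimes\varphi)=\mathbb E[\log w+\langle a,Z\rangle+h-s\Psi]-(1-s)\,\mathbb E\log S(Z).$$

Together with the affine minorant of $\log S$, this shows that the divergence is finite and that $\log S\in L^1(\nu)=L^1(\nu_h)$.

*First inequality.* For $s>0$, the entropy inequality and $\mathbb ES(N)^s<\infty$ make $\log S$ integrable under every law of finite relative entropy. So (8) bounds the value of every coupling by $\Psi-\int h\,d\mu$. For $s<0$, take $\nu_h$ in the infimum and apply (8) to its couplings.

*Second inequality.* For $Q=wJ_h$, the likelihood ratios in the last two terms of (8) are $w/\bar w$ and $\bar w$. Both equal $1+O(\delta)$. Relative entropy is bounded by the $\chi^2$ divergence, so the value of $Q$ is $\Psi-\int h\,d\mu+O(\delta^2)$. This finishes the case $s>0$.

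Let $s=-\sigma<0$ and put $e(z)=\int a\,dQ_z-\int a\,d\pi_z$. Then $|e(z)|\le4\delta\int|a|\,dQ_z$ and $\nabla\log\bar w=e$. Hence

$$u(z):=\nabla\log\frac{d\nu}{d\varphi}(z)=-\sigma\int a\,dQ_z+(1+\sigma)e(z)$$

belongs to $L^2(\nu)$. Let $\nu'$ have finite relative entropy, and let $\theta$ be the Brenier map from $\nu$ to $\nu'$. Displacement convexity of relative entropy (Ambrosio et al., 2008, Section 10.1.1 and Theorem 10.4.9) gives

$$\mathrm{KL}(\nu'\|\varphi)\ge\mathrm{KL}(\nu\|\varphi)+\mathbb E\langle u(Z),\theta(Z)-Z\rangle+\tfrac12\mathbb E|\theta(Z)-Z|^2.$$

By data processing, $T(a,\nu')\ge\mathbb E\langle a,\theta(Z)\rangle-I(Y;Z)$. Combining the two bounds and completing the square,

$$T(a,\nu')+\tfrac1\sigma\mathrm{KL}(\nu'\|\varphi)\ \ge\ (\text{value of }Q)-\frac{(1+\sigma)^2}{2\sigma}\,\mathbb E|e(Z)|^2.$$

Since $\mathbb E|e(Z)|^2\le16\delta^2\|a\|^2$, taking the infimum over $\nu'$ proves the claim. □

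### B.2 Concavity

**Proof of Theorem 4.1, first part**
By continuity, we may replace the functions involved by their conditional expectations on a finite partition. This preserves equality of kernels. Let the cells have masses $\mu_i>0$, and let $K$ be the Gram matrix of the values of $a$.

Take $h$ constant on cells and absorb $\log\mu_i$ into $h_i$. Then $\Psi(a,h)$ is the function $\Psi(h,K)$ of Lemma A.2, whose formula makes sense for all $K\succeq0$. The difference $\Psi(h,K)-\max_ih_i$ is bounded in $h$, so $\Psi(h,K)-\sum_i\mu_ih_i$ is coercive modulo constants. A minimizer is balanced, because $\nabla\Psi$ is the vector of cell masses under the Gibbs law. By Lemma B.1,

$$G_s(\mu,a)=\mathsf g(K)+\sum_i\mu_i\log\mu_i,\qquad\mathsf g(K)=\min_h\Big[\Psi(h,K)-\sum_i\mu_ih_i\Big].\tag{9}$$

Thus $G_s$ depends only on the kernel. Taking the rows of $K^{1/2}$ as the values of $a$ shows that $\mathsf g$ is continuous on $\{K\succeq0\}$. It remains to prove concavity along a segment $K_t$ of positive definite matrices.

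By Lemma A.2(a) and the implicit function theorem, there is a smooth curve $h_t$ with

$$\Phi(h_t,K_t)=1,\qquad\partial_i\Phi(h_t,K_t)=s\mu_i.$$

Fix $t$ and let $D=\frac12\sum_{i,j}\dot K_{ij}\partial_i\partial_j+\sum_i\dot h_i\partial_i$. By the heat equation, differentiating the second identity gives $\nabla D\Phi=0$. Differentiating the first identity twice gives $D^2\Phi+s\sum_i\mu_i\ddot h_i=0$. Lemma A.2(b) now yields

$$\frac{d^2}{dt^2}\mathsf g(K_t)=-\sum_i\mu_i\ddot h_i=\frac{D^2\Phi}{s}\le0.\qquad\square$$

### B.3 Optimal couplings

For a balanced Gibbs law associated with $a$, and a scalar or vector $\psi\in L^2(\mu)$, put

$$\Theta_a(\psi)=\tfrac12\Big(\|\psi\|^2-(1-s)\,\mathbb E\big|\mathbb E[\psi(Y)\mid Z]\big|^2\Big).$$

**Lemma B.2** *Let $0<s<1$.*

*(a) A balanced $h$ exists, and $J_h$ is the unique coupling of maximal value. If $a_n\to a$ in $L^2$ and $Q_n$ has value $G_s(\mu,a_n)-o(1)$ for $a_n$, then $Q_n\to J_h$ in total variation.*

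*(b) The map $(a,\psi)\mapsto\Theta_a(\psi)$ is continuous, and*

$$G_s(\mu,a')-G_s(\mu,a)\le\Theta_a(a')-\Theta_a(a).$$

**Proof of Lemma B.2**
(a) Let $R$ be the law of $(Y,a(Y)+N)$ with $N$ independent of $Y\sim\mu$, and let $\beta=1/s-1>0$. The value of $Q$ equals

$$\tfrac12\|a\|^2-\mathrm{KL}(Q\|R)-\beta\,\mathrm{KL}(\nu\|\varphi).$$

Relative entropy is lower semicontinuous with compact sublevel sets, so a maximizer $Q$ exists. Write $\rho=dQ/dR$ and $\rho_0=d\nu/d\varphi$.

If $R(\rho=0)>0$, replacing $Q$ by $(1-\varepsilon)Q+\varepsilon R$ gains a positive multiple of $\varepsilon\log(1/\varepsilon)$ and loses only $O(\varepsilon)$. So $\rho>0$ almost everywhere.

For bounded $\chi(y,z)$ with $\mathbb E_Q[\chi\mid Y]=0$, the laws $(1+\varepsilon\chi)Q$ are feasible for small $|\varepsilon|$. Differentiating gives $\mathbb E_Q[\chi(\log\rho+\beta\log\rho_0)]=0$. The integrable function $\log\rho+\beta\log\rho_0$ therefore depends on $y$ alone. For some $h\in L^1(\mu)$ we obtain

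$$dQ=e^{\langle a(y),z\rangle+h(y)}\rho_0(z)^{-\beta}\,d\mu\,d\varphi.$$

Integrating over $y$ gives $\rho_0=S^s$. The log-convex function $S$ is finite almost everywhere, and hence everywhere. So $h$ is balanced and $Q=J_h$.

By (8) and $1/s>1$, the value of any coupling $Q'$ is at most $G_s-\mathrm{KL}(Q'\|J_h)$. This proves uniqueness. The $Z$-marginals of the $Q_n$ have bounded second moments by (7), so the $Q_n$ are asymptotically optimal for $a$ as well. Pinsker's inequality gives their convergence.

(b) For scalar $\psi$ with $|\psi|\le c$,

$$\mathbb E\big(\mathbb E[\psi\mid Z]\big)^2=\sup_{|\chi|\le c}\mathbb E\big[2\psi(Y)\chi(Z)-\chi(Z)^2\big],$$

which is continuous in total variation. Conditional expectation is an $L^2$ contraction under every coupling. Truncation and (a) then give joint continuity.

It now suffices to prove the inequality in the finite setting (9). Let $K_t$ run from the Gram matrix of $a$ to that of $a'$, and let $h$ be optimal at $t=0$. The concave function $\mathsf g(K_t)$ lies below $\Psi(h,K_t)-\sum_i\mu_ih_i$ and agrees with it at zero. Gaussian interpolation, which is valid for singular covariances, gives

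$$\mathsf g(K_1)-\mathsf g(K_0)\le\tfrac12\,\mathbb E\operatorname{tr}\Big[(K_1-K_0)\big(\operatorname{diag}\pi_Z-(1-s)\pi_Z\pi_Z^\top\big)\Big]=\Theta_a(a')-\Theta_a(a).\qquad\square$$

### B.4 Strictness

**Proof of Theorem 4.1, second part**
Let $\mathbb T=\mathbb Q\cap(0,1)$. A *flat family* consists of:

- an exponent $s<1$, $s\ne0$, a measure $\mu$ and functions $a_0,a_1\in L^2(\mu)$ such that $t\mapsto G_s(\mu,a_t)$ is affine;
- a balanced potential $h_t$ for $a_t$, for each $t\in\mathbb T$.

Normalize so that $\Psi(a_t,h_t)=0$. Under the Gibbs law at $t$, draw replicas $Y_1,Y_2,\dots$ independently from $\pi_Z$ given $Z$. Let $\Pi_t^n$ be the law of the first $n$ replicas.

*Step 1: in a flat family, $\Pi_t^2$ does not depend on $t$.*

Let $h$ be balanced for $a$, and let $\psi$ be a bounded scalar function. Keep $h$ and replace $a$ by $(a,\varepsilon\psi)$. The partition function becomes $S(z)\int e^{\varepsilon z'\psi}d\pi_z$. Relative to $J_h\otimes\varphi$, the new Gibbs law has density proportional to

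$$e^{\varepsilon z'\psi(y)}\Big(\int e^{\varepsilon z'\psi}d\pi_z\Big)^{s-1}.$$

Expand in powers of $\varepsilon z'$. The remainder of order $j$ is at most $C|\varepsilon z'|^je^{C|z'|}$, uniformly in $(y,z)$, and the linear terms integrate to zero in $z'$. The new $Y$-marginal therefore has density $1+O(\varepsilon^2)$ with respect to $\mu$, uniformly in $y$. In the same way, $\Psi$ changes by $\varepsilon^2\Theta_a(\psi)+O(\varepsilon^3)$. Lemma B.1 gives

$$G_s(\mu,(a,\varepsilon\psi))=G_s(\mu,a)+\varepsilon^2\Theta_a(\psi)+O(\varepsilon^3).\tag{10}$$

Given $t,t'\in\mathbb T$, write $t'=\theta t+(1-\theta)t''$ with $\theta\in(0,1)$ and $t''\in[0,1]$. Concavity in the kernel yields

$$G_s\big(\mu,(a_{t'},\sqrt\theta\,\varepsilon\psi)\big)\ge\theta\,G_s\big(\mu,(a_t,\varepsilon\psi)\big)+(1-\theta)\,G_s(\mu,a_{t''}).$$

By (10) and flatness, $\Theta_{a_{t'}}(\psi)\ge\Theta_{a_t}(\psi)$. Exchanging $t$ and $t'$ gives equality. So $\int\psi(y)\psi(y')\,d\Pi_t^2$ does not depend on $t$. By symmetry and polarization, $\Pi_t^2$ is a fixed law $\Pi$.

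*Step 2: conditioning on one replica gives a flat family with exponent $s-1$.*

Let $\mu^y$ be the conditional law of $Y_2$ given $Y_1=y$ under $\Pi$. It is equivalent to $\mu$, and by Step 1 it does not depend on $t$. We have

$$\int\mu^y\,\mu(dy)=\mu,\qquad\int\mathrm{KL}(\mu^y\|\mu)\,\mu(dy)=I(Y_1;Y_2)\le I(Y;Z)<\infty.$$

Hence, for almost every $y$ and all $t\in\mathbb T$, we have $a_t\in L^2(\mu^y)$ and

$$h_t^y:=h_t+k_{a_t}(y,\cdot)-\log\frac{d\mu^y}{d\mu}\in L^1(\mu^y).$$

The partition function of $(\mu^y,a_t,h_t^y)$ is $S_t(z+a_t(y))$. Completing the square shows that its Gibbs law with exponent $s-1$ is the conditional law of $(Y_2,Z-a_t(y))$ given $Y_1=y$. So $h_t^y$ is balanced, and its replicas have the conditional law of $Y_2,Y_3,\dots$ given $Y_1=y$.

The balance of $h_t$ says that

$$\mathbb E\,S_t(N+a_t(y))^{s-1}=e^{-h_t(y)-|a_t(y)|^2/2}.$$

Lemma B.1 therefore gives

$$G_{s-1}(\mu^y,a_t)=\frac{h_t(y)+|a_t(y)|^2/2}{1-s}-\int h_t^y\,d\mu^y.$$

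Integrate over $y$, using $\int h_t\,d\mu=-G_s(\mu,a_t)$:

$$\int G_{s-1}(\mu^y,a_t)\,\mu(dy)=-\frac{s\,G_s(\mu,a_t)}{1-s}+\frac{\|a_t\|^2}{2(1-s)}-\int k_{a_t}\,d\Pi+I(Y_1;Y_2).\tag{11}$$

The right side is affine in $t\in\mathbb T$, and each integrand on the left is concave. For every triple of points of $\mathbb T$, the concavity defect of the integrand is thus nonnegative with integral zero. By countability and continuity, $t\mapsto G_{s-1}(\mu^y,a_t)$ is affine for almost every $y$.

*Step 3: in every flat family, $\Pi_t^n$ does not depend on $t$, for any $n$.*

This is clear for $n=1$. Suppose it holds for $n$ in all flat families. Applied to the families of Step 2, it shows that the conditional law of $(Y_2,\dots,Y_{n+1})$ given $Y_1$ does not depend on $t$. This proves it for $n+1$.

*Step 4: the replicas determine the kernel.*

Suppose $0<s<1$, the functions $a_0,a_1$ are centered, and $G_s(\mu,a_t)$ is affine on an interval. After restricting to that interval, Lemma B.2 supplies a flat family. By Step 3 and the uniqueness in de Finetti's theorem, the law of the random measure $\pi_Z$ does not depend on $t$.

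The measure $\pi_Z$ determines its centered log-density

$$l=\log\frac{d\pi_Z}{d\mu}-\int\log\frac{d\pi_Z}{d\mu}\,d\mu=\langle a_t(\cdot),Z\rangle+h_t-\int h_t\,d\mu.$$

Moreover, $\int e^l\,d\mu$ is a constant multiple of $S_t(Z)$. Reweight the law of $\pi_Z$ by $(\int e^l\,d\mu)^{-s}$ and normalize. The resulting law still does not depend on $t$, and under it $Z$ is standard Gaussian. For bounded $\psi$, the variance of $\int\psi\,l\,d\mu$ under this law is

$$\iint\psi(y)\psi(y')\,k_{a_t}(y,y')\,\mu(dy)\,\mu(dy').$$

So $k_{a_t}$ does not depend on $t$, which forces $k_{a_0}=k_{a_1}$ almost everywhere. □

## C Proofs for Section 3

**Proof of Theorems 3.1 and 3.2**
After a linear change of $X$, assume $\Sigma_X=I_p$.

*The optimal encoder.* By (5) and Lemma B.2, the optimal encoder for $B$ is unique and has the form

$$q(z\mid y)\propto e^{\langle B^\top m(y),z\rangle/\tau}\,S(z)^{-\lambda}\,\varphi(z).$$

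Its mean is $\nabla\phi(B^\top m(y))$, where $\phi(u)=\tau\log\int e^{\langle u,z\rangle/\tau}S^{-\lambda}\,d\varphi$ is smooth and strictly convex. The optimal decoder is the posterior.

*The concave program.* By Theorem 4.1, $F(B)=\mathcal F(BB^\top)$ for a concave function $\mathcal F$ on $\{K\succeq0\}$ that does not depend on $d$. Put $\hat M=\mathbb E[M\mid Z]=\mathbb E[X\mid Z]$ and

$$\Lambda(K)=\Sigma_M-\tau I_p-\lambda\Sigma_{\hat M}=\lambda\Sigma_{X|Z}-\Sigma_{X|Y}.\tag{12}$$

This matrix depends only on $K=BB^\top$. Indeed, two factorizations differ by an orthogonal matrix after padding with zero columns, and padding only appends independent Gaussian coordinates to $Z$. By Lemma B.2(b), $\Lambda$ is continuous and

$$\mathcal F(K')-\mathcal F(K)\le\frac1{2\tau}\operatorname{tr}\big[\Lambda(K)(K'-K)\big].$$

Exchanging $K$ and $K'$ shows that $\mathcal F$ is continuously differentiable up to the boundary, with gradient $\Lambda/(2\tau)$. Hence $\nabla F(B)=\Lambda B/\tau$. Also, $K$ maximizes $\mathcal F$ exactly when $\Lambda\preceq0$ and $\Lambda K=0$, which is (3).

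*Existence and uniqueness.* By (5) and (7),

$$\mathcal F(K)\le\sqrt{p\operatorname{tr}(K\Sigma_M)}-\tfrac12\operatorname{tr}(K\Sigma_{X|Y}).\tag{13}$$

Since $\gamma_1<1$, we have $\Sigma_{X|Y}\succ0$, so a maximizer exists.

Let $\mathsf P$ be the projection onto the range of $\Sigma_M$. Replacing $K$ by $\mathsf PK\mathsf P$ preserves the kernel $m(y)^\top Km(y')$, and it strictly lowers the trace unless $K=\mathsf PK\mathsf P$. Every maximizer therefore satisfies $K=\mathsf PK\mathsf P$. Such matrices are determined by their kernels, so strict concavity gives a unique maximizer $K^*$. Since $\Lambda(0)=\Sigma_M-\tau I_p$, we have $K^*=0$ exactly when $r=0$.

*The rank bound.* Suppose $\Lambda B=0$, and let $v=Bc\ne0$. By (12),

$$v^\top(\Sigma_M-\tau I_p)v=\lambda\,\mathbb E(v^\top\hat M)^2.\tag{14}$$

In particular, $v^\top M$ is not constant. Now $v^\top\hat M=\tau\,\partial_c\log S(Z)$, and $\partial_c^2\log S(z)=\mathrm{Var}_{\pi_z}(v^\top m/\tau)>0$ because $\pi_z$ is equivalent to $P$. Since $Z$ has a density, the right side of (14) is positive.

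Thus $\Sigma_M-\tau I_p$ is positive definite on the range of $B$. This matrix has exactly $r$ positive eigenvalues, so $\operatorname{rank}B\le r$. In particular $\operatorname{rank}K^*\le r$. For $d\ge r$, the solutions of $BB^\top=K^*$ form one nonempty orthogonal orbit. This proves Theorem 3.1(i).

*Stability.* Along a maximizing sequence, $B_n$ is bounded by (13), and all its limit points lie in the optimal orbit. Choose $O_n$ with $B_nO_n\to B$. Lemma B.2(a) gives convergence of the law of $(Y,O_n^\top Z_n)$ in total variation. The law of $X$ given $Y$ is fixed, so Theorem 3.1(ii) follows.

*Critical points.* Let $\Lambda B=0$ with $BB^\top\ne K^*$. Then there is $w$ with $w^\top\Lambda w>0$, and $w$ lies outside the range of $B$. If $v$ is in that range and $t\ne0$, then (12) gives

$$(v+tw)^\top(\Sigma_M-\tau I_p)(v+tw)\ge t^2\,w^\top\Lambda w>0.$$

So $\Sigma_M-\tau I_p$ is positive definite on a space of dimension $\operatorname{rank}B+1$. Hence $\operatorname{rank}B<r$.

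Whenever $\operatorname{rank}B<d$, and in particular whenever $d\ge r$, choose a unit vector $c$ with $Bc=0$ and put $\Delta=wc^\top$. Then

$$F(B+\varepsilon\Delta)=\mathcal F(BB^\top+\varepsilon^2ww^\top)=F(B)+\frac{\varepsilon^2}{2\tau}\,w^\top\Lambda w+o(\varepsilon^2).$$

This proves Theorem 3.1(iii) and the statement on local maximizers in Theorem 3.2.

*Correlations.* Under (3), we have $\lambda\Sigma_{\hat M}\succeq\Sigma_M-\tau I_p$, which gives the second inequality in (4).

For the first, $B$ maximizes (2) with the encoder fixed, so $B=\Sigma_{XZ}$. The $\rho_i(Z)^2$ are then the eigenvalues of $B\Sigma_Z^{-1}B^\top$. This is the covariance of the best linear predictor of $X$ from $Z$, so it is at most $\Sigma_{\hat M}$. With $\mathsf P_B$ the projection onto the range of $B$,

$$B\Sigma_Z^{-1}B^\top\preceq\mathsf P_B\Sigma_{\hat M}\mathsf P_B=\lambda^{-1}\mathsf P_B(\Sigma_M-\tau I_p)\mathsf P_B\preceq\lambda^{-1}\mathsf P_B(\Sigma_M-\tau I_p)_+\mathsf P_B.$$

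The min–max principle completes the proof. □

**Proof of Corollary 3.1**
For each $i\le r$, apply Theorem 3.1 to $(V_i,Y)$ with one latent coordinate. This gives $b_i>0$, after a choice of sign, and a balanced potential $h_i$. By the balance equation, $h_i$ is a function of $M_i$.

By independence, the partition function of $h=\sum_{i\le r}h_i$ factorizes. So $h$ is balanced for the stated $B$, and the optimal encoder is the product of the scalar ones, with independent Gaussian noise in the remaining coordinates. In the coordinates $V$, the matrix $\Lambda$ is diagonal. Its entries are zero for $i\le r$ and $\gamma_i^2-\tau\le0$ for $i>r$. Thus (3) holds, and Theorems 3.1 and 3.2 give the claim. □

**Proof of Corollary 3.2**
Translate the two latent spaces so that both prior means are centered. If both means vanish, uniqueness of the optimal encoder suffices. Otherwise let $X'$ be a basis of the span of their coordinates. Both solutions maximize (2) for $(X',Y)$. This pair has $\gamma_1<1$ and $r\le d$, so Theorem 3.1(i) applies. □

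## D Proof of Theorem 4.2

Define

$$G_{\rm NF}(a)=\sup\big\{\mathbb E\langle a(Y),Z\rangle-\mathrm{KL}(\nu\|\varphi)\big\},$$

where the supremum is over all couplings of $Y$ with any $Z\sim\nu$ of finite relative entropy. By (7), this functional is locally Lipschitz. If $a$ takes $n$ values, we may take $Z$ to depend on $Y$ only through $a(Y)$, so that $I(Y;Z)\le\log n$. For such $a$ we have $G_{\rm NF}(a)=\lim_{\tau\downarrow0}\tau G_\tau(P,a/\tau)$. Theorem 4.1 and continuity show that $G_{\rm NF}$ is a concave function of the kernel.

*Step 1: the profile.* By the change of variables formula, with $g(Y)\sim\nu$,

$$\ell(g,B)=\mathbb E\langle B^\top M,g(Y)\rangle-\mathrm{KL}(\nu\|\varphi)-\tfrac12\operatorname{tr}(B^\top\Sigma_XB)+\text{const}.$$

We show that diffeomorphisms approach the supremum over all couplings. Replacing $Z$ by $\sqrt{1-\varepsilon}Z+\sqrt\varepsilon N$ does not increase its relative entropy and changes the correlation term by $o(1)$. We may therefore assume that the Knothe–Rosenblatt maps $R_0$ of $Y$ and $R_1$ of $Z$ are diffeomorphisms onto $(0,1)^d$.

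For $d\ge2$, every coupling of two uniform laws on the cube is a weak limit of graphs of volume-preserving diffeomorphisms $\sigma_n$ (Brenier and Gangbo, 2003). Apply this to $(R_0(Y),R_1(Z))$ and set $g_n=R_1^{-1}\circ\sigma_n\circ R_0$. Then $g_n(Y)\sim\nu$ and $(Y,g_n(Y))\to(Y,Z)$ in law. The marginals are fixed, so the correlation terms converge. Up to a constant, the profile is thus

$$\mathcal F_{\rm NF}(K)=G_{\rm NF}(K^{1/2}m)-\tfrac12\operatorname{tr}(K\Sigma_X),\qquad K=BB^\top.$$

This function is concave and satisfies (13).

Assume from now on the remaining hypotheses. Then $\mathcal F_{\rm NF}$ has a maximizer. Since $p\le d$, we can write $B=K^{1/2}O$ with $OO^\top=I_p$. The map $K'\mapsto K'^{1/2}O$ is continuous, so a local maximizer in $B$ gives a local, hence global, maximizer in $K$.

*Step 2: optimal couplings.* Suppose $a_n\to a$ and $(Y,Z_n)$ is asymptotically optimal for $a_n$. By (7) and lower semicontinuity, a subsequence converges in law to an optimal coupling $(Y,Z)$ for $a$. Along it, $\mathbb E\langle e(Y),Z_n\rangle\to\mathbb E\langle e(Y),Z\rangle$ for every $e\in L^2$, by approximating $e$ with bounded continuous functions. In particular, optimal couplings exist.

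Let $a$ be a linear function of $M$ with range $\mathcal E$, so that $a(Y)$ has a density on $\mathcal E$. Split an optimal $Z$ as $Z'+Z''\in\mathcal E\oplus\mathcal E^\perp$.

- By the chain rule for relative entropy, $Z''$ is standard Gaussian and independent of $Z'$.
- By strict convexity of relative entropy, the law of $Z'$ is unique.
- The pair $(a(Y),Z')$ is an optimal quadratic transport between two densities. By Brenier (1991), $Z'=\nabla\phi(a(Y))$ for a convex $\phi$ whose gradient is unique, and $a(Y)$ is a function of $Z'$.

*Step 3: maximizers are nonsingular.* Let $K=BB^\top$ be singular, with $B$ of full column rank, and let $a=B^\top m$. Take $0\ne v\in\ker K$. The conditional law of $v^\top M$ given $a(Y)$ has no atoms. Its conditional quantile transform is a standard Gaussian variable $\eta$ with $\mathbb E[\eta\,v^\top M]>0$. This variable is independent of $a(Y)$, and hence of the optimal $Z$. Using $(Z,\eta)$ as a competitor,

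$$\mathcal F_{\rm NF}(K+\varepsilon^2vv^\top)\ge\mathcal F_{\rm NF}(K)+\varepsilon\,\mathbb E[\eta\,v^\top M]-O(\varepsilon^2).$$

So $K$ is not a maximizer.

*Step 4: uniqueness.* Let $K_0,K_1$ be maximizers, and let $Z_i$ be optimal for $a_i=K_i^{1/2}m$. By Steps 2 and 3, each $Z_i$ is a function of $M$. Put

$$a=(a_0,a_1)/\sqrt2,\qquad\mathcal E=\{(K_0^{1/2}x,K_1^{1/2}x):x\in\mathbb R^p\},$$

and let $e=(e_0,e_1)$ be the projection of $(Z_0,Z_1)/\sqrt2$ onto $\mathcal E^\perp$.

The midpoint of $K_0$ and $K_1$ is also a maximizer, so $G_{\rm NF}(a)=\frac12\sum_iG_{\rm NF}(a_i)$. Using concavity and then the competitors $Z_i$,

$$G_{\rm NF}(a+\varepsilon e)\ge\tfrac12\sum_{i=0}^1G_{\rm NF}(a_i+\sqrt2\,\varepsilon e_i)\ge G_{\rm NF}(a)+\varepsilon\|e\|^2.$$

If $Z^\varepsilon$ is optimal for $a+\varepsilon e$, the left side is at most $G_{\rm NF}(a)+\varepsilon\,\mathbb E\langle e,Z^\varepsilon\rangle$. Let $\varepsilon\downarrow0$ along a subsequence. Step 2 gives an optimal $Z$ for $a$ with

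$$\|e\|^2\le\mathbb E\langle e,Z''\rangle.$$

Here $e$ is a function of $M$, hence of $a(Y)$, and hence of $Z'$. The right side is therefore zero, and $e=0$.

It follows that $Z_i=K_i^{1/2}w$ for a single random vector $w$. The competitor $Z=K^{1/2}w$ bounds $\mathcal F_{\rm NF}(K)$ from below by an affine function of $K$ plus $\frac12\log\det K$, with equality at $K_0$ and $K_1$. Strict concavity of $\log\det$ forces $K_0=K_1$. Call this matrix $K^*$.

*Step 5: convergence.* Along a maximizing sequence, $B_nB_n^\top\to K^*$ by (13) and Step 4. By Step 2, every subsequence has a further subsequence along which $B_n\to B$ and $(Y,g_n(Y))$ converges in law to an optimal coupling $(Y,Z)$ for $B^\top m$.

Let $\phi$ be the potential from Step 2 for $a=(K^*)^{1/2}m$, and set $\phi^*(x)=\phi((K^*)^{1/2}x)$. Every such limit satisfies $BZ=\nabla\phi^*(M)$. Hence $(Y,B_ng_n(Y))$ converges in law to $(Y,\nabla\phi^*(m(Y)))$. The first coordinate is fixed and the limit is concentrated on a graph, so the convergence holds in probability. □
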